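\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Disc}{Disc}

\title{Load Balancing with Worst-Case Rounding\\ on Designed and Edge-Markovian Evolving Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In load balancing by matchings, two matched vertices split their tokens evenly, and an odd token has to go to one of them. On edge-Markovian evolving graphs, Shiraga and Kijima showed that random matchings reduce the discrepancy to $2$, and that the odd token need not be placed by a fair coin. We ask what \emph{one} sequence of matchings can guarantee for \emph{all} inputs and \emph{all} placements of the odd tokens. The best previous guarantee that we know of is $\Order(\log n)$ on $n$ vertices.

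We prove that, if any two vertices may be matched, the optimum is exactly $2$ for every $n\ge3$ and every bound $\Delta\ge2$ on the initial discrepancy. Our sequence is explicit but exponentially long; more generally, $\Order(2^{n^{1/d}}n^5\log(\Delta n))$ steps give discrepancy $2d$. In contrast, for $\Delta\ge\log n$, discrepancy $\Omega(\log n/\log\log n)$ is unavoidable for sequences of polylogarithmic length, and for sequences of any length that mix divisible load in every window of some polylogarithmic length. Standard random matching algorithms attain this bound in $\Order(\log\Delta+\log^2n)$ steps, with high probability, on edge-Markovian graphs whose birth probability $p$ and survival probability $1-q$ are $\Omega(1/n)$ and of the same order. For $\log n\le\Delta\le n^{\Order(1)}$, we determine their worst-case discrepancy up to a constant factor at every time from a large multiple of $\log n$ to any polynomial in $n$.
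\end{abstract}

\section{Introduction}
A network whose links come and go is modeled by an \emph{evolving graph} $G_0,G_1,\ldots$ on a set $V$ of $n$ vertices. In the \emph{edge-Markovian} model of Clementi et al.~\cite{CMMPS10}, the vertex pairs evolve independently: in one step, an absent edge is born with probability $p$, and a present edge dies with probability $q$.

In the \emph{load-balancing problem}, each vertex holds indivisible tokens. The goal is to reduce the \emph{discrepancy}, which is the largest load minus the smallest. A matching algorithm selects a matching at each step, and every matched pair splits its tokens as evenly as possible. If the pair holds an odd number of tokens, a \emph{rounding} decision says which vertex receives the extra one.

Shiraga and Kijima~\cite{SK22} analyzed random matching algorithms on edge-Markovian graphs with $\max\{p,1-q\}=\Omega(1/n)$. They proved that the standard algorithms reduce an initial discrepancy $\Delta$ to $2$ in $\Order(r\log(\Delta n))$ steps with high probability (w.h.p.), where $r=\max\{p,1-q\}/\min\{p,1-q\}$. They also remarked that their argument does not need unbiased rounding. Thus the evolution of the network can do the work that random rounding does on static graphs.

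In that theorem, the rounding rule is fixed first, and then most sequences of matchings are good for it. The classical guarantees for \emph{arbitrary} rounding have the opposite order of quantifiers: one sequence must work whatever the rounding decisions are. This is the guarantee needed when the matchings are fixed in advance and the switches that place the odd tokens may be in corrupted states. For such guarantees, Rabani, Sinclair and Wanka~\cite{RSW98} obtained discrepancy $\Order(\log n)$ on bounded-degree expanders, and Herlihy and Tirthapura~\cite{HT06} obtained $\log_2 n$ on the hypercube. We know of no sequence for which a bound $o(\log n)$ has been proved. This paper asks whether an evolving network can beat $\log n$, and whether discrepancy $2$ survives the exchange of quantifiers.

\subsection{Results}
A \emph{schedule} is a finite sequence $\bM$ of matchings on $V$. Its \emph{worst-case discrepancy} $\Disc_\Delta(\bM)$ is the maximum final discrepancy over all inputs of discrepancy at most $\Delta$ and all rounding decisions. Throughout, $n\ge3$ and $\Delta\ge2$ are integers, $\log$ is the natural logarithm, and w.h.p.\ means with probability $1-n^{-\Omega(1)}$.

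\begin{theorem}\label{thm:design}
For every integer $d\ge1$, there is an explicit schedule $\bM$ on the complete graph, of length $\Order(2^{n^{1/d}}n^5\log(\Delta n))$, such that $\Disc_\Delta(\bM)\le2d$. Every schedule has $\Disc_\Delta(\bM)\ge2$. In particular,
\[
 \min_{\bM}\Disc_\Delta(\bM)=2 .
\]
\end{theorem}

If $n$ is a power of two, we may first run the hypercube, which reduces any discrepancy to at most $\log_2n$~\cite{HT06}. We then obtain a single finite balancing network that has discrepancy at most $2$ for every input and every orientation of its balancers.

These schedules are long. The next theorem shows that constant discrepancy is impossible for short schedules. It is also impossible for schedules that keep mixing quickly, however long they run. We say that a schedule \emph{mixes} if, with divisible load, a unit placed on any vertex ends as $1/n\pm n^{-3}$ on every vertex. The \emph{depth} of a schedule is defined in Section~\ref{sec:terms}; it is at most the length.

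\begin{theorem}\label{thm:lower}
Let $R\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $\bM$ has depth at most $R$, then
$\Disc_\Delta(\bM)\ge\min\bigl\{\Delta,\bigl\lfloor\frac{\log n}{2\log(2+2R/\log n)}\bigr\rfloor\bigr\}$.
\item If $\bM$ is a concatenation of any number of schedules, each of which mixes and has depth at most $R$, then
$\Disc_\Delta(\bM)\ge\min\bigl\{\Delta,\frac{\log n}{\log(81R)}\bigr\}$.
\end{enumerate}
\end{theorem}

Our last result shows that edge-Markovian graphs meet these bounds. The two algorithms named in it are recalled in Section~\ref{sec:impl}.

\begin{theorem}\label{thm:EM}
Run the LR algorithm or the distributed synchronous algorithm on an edge-Markovian graph with $\max\{p,1-q\}=\Omega(1/n)$, $r=\Order(1)$ and any initial graph. Let $\log n\le\Delta\le n^{\Order(1)}$. There is a constant $C$ such that, for each $T$ with $C\log n\le T\le n^{\Order(1)}$, the first $T$ matchings w.h.p.\ have worst-case discrepancy
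\[
 \Theta\left(\frac{\log n}{\log\min\{T/\log n,\ \log n\}}\right).
\]
If also $p,q\in(0,1)$, then the worst-case discrepancy almost surely falls to $2$, but w.h.p.\ only after $\exp(\Omega(\sqrt n))$ steps.
\end{theorem}

For polylogarithmic $T$, Theorem~\ref{thm:lower}(i) shows that no designed schedule of the same length is better by more than a constant factor.

The three proofs use different ideas. Theorem~\ref{thm:design} rests on a short recursion: as long as all matched loads differ by at most one, it forces any two loads to meet each other or a common third load. Theorem~\ref{thm:lower}(ii) surrounds a high load with successive layers of slightly lower loads, each layer being an integral flow. For Theorem~\ref{thm:EM}, we show that a high load can survive only inside a small dense part of the space-time graph, and that a short random schedule has no such part.

\subsection{Related works}
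The closest works are \cite{SK22,RSW98,HT06}. The bound of \cite{RSW98} is given in terms of the \emph{local divergence}, which is $\Omega(\log n)$ for every schedule that mixes.\footnote{Send a unit $\xi$ of divisible load backwards from an output vertex. The local divergence is the maximum, over output vertices, of the sum of $|\xi(u)-\xi(v)|$ over all matched pairs and steps. Averaging a pair raises the entropy of $\xi$ by at most $|\xi(u)-\xi(v)|$ bits.} So it cannot give our sublogarithmic bounds. Herlihy and Tirthapura~\cite{HT06} showed that $\log_2n$ is tight for the networks they consider. They also gave a way to restore correct switch states by adding state and repair actions; our schedules use neither. Friedrich, Sauerwald and Vilenchik~\cite{FSV11} flip each adversarial rounding direction independently with probability $\alpha\le1/2$. They obtain $\Order((1/2-\alpha)\log n+\log\log n)$ for a large class of networks.

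Much more is known when the designer controls the rounding. Counting networks reach discrepancy $1$ with prescribed rounding directions~\cite{AHS94,KP92}. With random rounding, constant discrepancy was proved for the hypercube by Mavronicolas and Sauerwald~\cite{MS10}, and for regular graphs by Sauerwald and Sun~\cite{SS12}. Berenbrink et al.~\cite{BEF25} obtained discrepancy $3$ on all connected graphs. The analysis in \cite{SK22} extends that of Berenbrink, Friedetzky, Kaaser and Kling~\cite{BFKK19} for random pairs in the complete graph. Gilbert et al.~\cite{GMPS21} study the complementary setting in which the adversary chooses the graphs.

We borrow several standard tools: the quadratic potential~\cite{GM96}, the use of gaps between sorted loads~\cite{NOOT09}, the comparison with divisible load~\cite{RSW98}, and weights that are exponential in the load~\cite{GLM99}. Theorem~\ref{thm:lower}(i) is elementary, in the spirit of the tight examples in \cite{HT06}.

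\section{Preliminaries}
\subsection{Schedules, and terminology about them}\label{sec:terms}
An \emph{execution} of a schedule $\bM=M_0,\ldots,M_{T-1}$ is a sequence $\Gamma_0,\ldots,\Gamma_T\in\mathbb{Z}^V$ in which unmatched vertices keep their loads, and every $\{u,v\}\in M_t$ satisfies
\[
 \Gamma_{t+1}(u)+\Gamma_{t+1}(v)=\Gamma_t(u)+\Gamma_t(v),\qquad |\Gamma_{t+1}(u)-\Gamma_{t+1}(v)|\le1 .
\]
Allowing negative loads changes nothing, since we may add an integer to all loads. Let $\mu$ be the average load, and let $\disc(\Gamma)=\max_v\Gamma(v)-\min_v\Gamma(v)$. Then $\Disc_\Delta(\bM)$ is the maximum of $\disc(\Gamma_T)$ over executions with $\disc(\Gamma_0)\le\Delta$.

In the \emph{divisible process} $\xi_0,\ldots,\xi_T\in\mathbb{R}^V$, matched vertices take their exact average. Thus $\xi_T=P\xi_0$ for a doubly stochastic matrix $P$, and $\bM$ mixes if every entry of $P$ is within $n^{-3}$ of $1/n$. A schedule that mixes still does so after further matchings are put before or after it.

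A \emph{balancer} is a pair $(e,t)$ with $e\in M_t$. Its \emph{inputs} and \emph{outputs} are the loads on $e$ at times $t$ and $t+1$. For each vertex $v$, a \emph{wire} leads from each balancer containing $v$ to the next one. So a balancer has at most two incoming and two outgoing wires, and parallel wires may occur.

A \emph{trajectory} is a sequence $v_0,\ldots,v_T$ such that $v_{t+1}=v_t$ or $\{v_t,v_{t+1}\}\in M_t$ for each $t$. Its \emph{length} is the number of balancers it passes, that is, the number of $t$ for which $v_t$ is matched in $M_t$. The \emph{depth} of $\bM$ is the maximum length of a trajectory.

\begin{observation}\label{obs}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item For convex $f$, the sum $\sum_v f(\Gamma_t(v))$ is nonincreasing in $t$. The maximum load never increases, and the minimum load never decreases.
\item If $(\Gamma_t)$ is an execution, then so is $(-\Gamma_t)$.
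\item The balancers of a schedule of depth $R$ can be regrouped into $R$ matchings without changing $P$, the possible inputs and outputs of the balancers, or the final loads.
\end{enumerate}
\end{observation}
The first two facts are immediate. For (A3), put a balancer in the $i$-th matching if the longest directed path of wires ending at it contains $i$ balancers. Each vertex then sees its balancers in their original order.

\subsection{Spread condition and main theorem for random schedules}
Let $M_0,M_1,\ldots$ be random matchings. Let $\cF_t$ denote the history before step $t$, which includes $M_0,\ldots,M_{t-1}$. For $0<\kappa\le1\le\Lambda$, we call the sequence \emph{$(\kappa,\Lambda)$-spread} if, for all $t\ge1$,
\begin{align}
 \Pr[e\in M_t\mid\cF_t]&\ge\kappa/n &&\text{for every pair }e,\label{eq:S1}\\
 \Pr[A\subseteq M_t\mid\cF_t]&\le(\Lambda\kappa/n)^{|A|} &&\text{for every matching $A$ with $|A|\le n/4$.}\label{eq:S2}
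\end{align}
Condition \eqref{eq:S1} is a history-independent bound of the kind used in \cite{SK22}, and \eqref{eq:S2} is a counterpart from above. We verify both for edge-Markovian graphs in Section~\ref{sec:impl}. Write $D_T=\Disc_\Delta(M_0,\ldots,M_{T-1})$.

\begin{theorem}\label{thm:spread}
For every $\Lambda$ there is a constant $c$ such that the following hold for all sufficiently large $n$, every $(\kappa,\Lambda)$-spread sequence and every $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $8\le\beta\le\sqrt{\log n}$ and $\kappa T\ge c(\log\Delta+\beta^2\log n)$, then $D_T\le3\log n/\log\beta$ with probability at least $1-n^{-1/2}$.
\item With probability at least $1-n^{-2}$,
\[
 D_T\ge\min\left\{\Delta,\ \max\left\{\left\lfloor\frac{\log n}{2\log(c+c\kappa T/\log n)}\right\rfloor,\ \frac{\log n}{\log(c\log(nT))}\right\}\right\}.
\]
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:design}}
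In this section, every matching consists of one pair.

\subsection{Preliminary for a particle-based analysis}
Place a distinct \emph{particle} on each vertex. At a balancer, the two particles \emph{meet}, and then they either stay or exchange places. A \emph{routing} makes this choice at every balancer. Its \emph{meeting graph} joins two particles if they ever meet. Distances between particles are measured in this graph.

Particles are relevant for the following reason. If the inputs of a balancer differ by at most one, then its outputs are the same two numbers in some order. Suppose this happens at every balancer of an execution. Then the execution is described by a routing in which each particle carries a constant load, and particles at distance $k$ carry loads that differ by at most $k$. We therefore look for a schedule all of whose meeting graphs have small diameter.

\subsection{Construction}
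Let $a\in U\subseteq V$. A \emph{$(U,a)$-collector of radius $k$} is a sequence of pairs inside $U$ such that, in every routing, the particle that ends on $a$ is within distance $k$ of every particle on $U$.

\begin{lemma}\label{lem:collector}
There is a $(U,a)$-collector $\mathsf{C}(U,a)$ of radius $2$ and length at most $2^{|U|}-2$.
\end{lemma}
\begin{proof}
Take the empty sequence if $|U|=1$, and the single pair $U$ if $|U|=2$. Otherwise choose distinct $y,z\in U\setminus\{a\}$, and let $\mathsf{C}(U,a)$ be the concatenation
\[
 \mathsf{C}(U\setminus\{y\},\,a),\qquad \mathsf{C}(U\setminus\{y,a\},\,z),\qquad \{a,z\},\qquad \{y,z\}.
\]
By induction, its length is at most $(2^{|U|-1}-2)+(2^{|U|-2}-2)+2\le2^{|U|}-2$.

Fix a routing, and consider only the particles on $U$. Let $\pi_y$ be the particle that starts on $y$; it stays there until the last pair. Let $\pi_a$ be the particle on $a$ after the first recursive call. By induction, $\pi_a$ is within distance $2$ of every particle except possibly $\pi_y$. The second call moves neither $\pi_a$ nor $\pi_y$. Let $\pi_z$ be the particle on $z$ after it. By induction, $\pi_z$ is within distance $2$ of every particle except possibly $\pi_a$ and $\pi_y$.

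At the pair $\{a,z\}$, the particles $\pi_a$ and $\pi_z$ meet. Now each of them is within distance $2$ of every particle except possibly $\pi_y$. One of them ends on $a$. The other is on $z$, and meets $\pi_y$ at the last pair. Hence the one on $a$ is also within distance $2$ of $\pi_y$.
\end{proof}

\begin{lemma}\label{lem:diameter}
Let $b=\lceil n^{1/d}\rceil$. There is a schedule $\boldsymbol{S}$ of length at most $n^22^b$ all of whose meeting graphs have diameter at most $2d$.
\end{lemma}
\begin{proof}
We first show, by induction on $i$, that if $|U|\le b^i$ then there is a $(U,a)$-collector of radius $2i$ and length at most $(|U|-1)2^b$. This is trivial for $|U|=1$. Otherwise, split $U$ into $j=\min\{b,|U|\}\ge2$ nonempty parts of size at most $b^{i-1}$. Choose a representative in each part, with $a$ among them. Collect each part at its representative with radius $2i-2$, and then apply Lemma~\ref{lem:collector} to the representatives. The radius is $2i$, and the length is at most $(|U|-j)2^b+2^b\le(|U|-1)2^b$.

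Write $V=\{v_1,\ldots,v_n\}$. For $i=1,\ldots,n$ in turn, the schedule $\boldsymbol{S}$ runs a $(\{v_i,\ldots,v_n\},v_i)$-collector of radius $2d$. The particle left on $v_i$ never moves again. It is within distance $2d$ of all particles then on $v_{i+1},\ldots,v_n$, and these are exactly the particles that end on those vertices. This covers every pair of particles.
\end{proof}

\subsection{Final step of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:design}]
Repeat $\boldsymbol{S}$ exactly $\lceil4n^3\log(n\Delta^2)\rceil$ times; the length is as claimed. Fix an execution, and let $\Phi=\sum_v(\Gamma(v)-\mu)^2$. If the discrepancy is $D$, then $D^2/2\le\Phi\le nD^2$. No balancer increases $\Phi$, and one whose inputs differ by $g\ge2$ decreases it by at least $(g^2-1)/2\ge g^2/4$.

Suppose a repetition starts with discrepancy $D>2d$. Let $g$ be the largest difference between the inputs of a balancer in this repetition. We have $g\ge2$, since otherwise Lemma~\ref{lem:diameter} would give $D\le2d$.

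We also have $g\ge D/n$. Indeed, at the start we can split $V$ into two nonempty sets such that every load in the first exceeds every load in the second by at least $D/n$. By (A1), applied inside each set, this remains true until a balancer joins the two sets. Such a balancer exists, because the meeting graph of the routing without exchanges is connected.

So the repetition decreases $\Phi$ by at least $D^2/(4n^2)\ge\Phi/(4n^3)$. If the final discrepancy exceeded $2d$, this would apply to every repetition, and we would end with $\Phi\le1$. That contradicts $\Phi\ge D^2/2$, and the upper bound follows.

For the lower bound, take any schedule and split its matchings into single pairs. It suffices to route two particles so that they never meet: give them loads $0$ and $2$, and give all other particles load $1$. At a given moment, call $\{u,v\}$ \emph{unsafe} if the first remaining pair that intersects $\{u,v\}$ is $\{u,v\}$ itself. Each vertex lies in at most one unsafe pair. Since $n\ge3$, the two particles can start on a safe pair.

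Suppose they occupy a safe pair $\{u,v\}$. If the next pair of the schedule is disjoint from it, then it stays safe. Otherwise the next pair is, say, $\{u,w\}$ with $w\ne v$. After this step, at least one of $\{u,v\}$ and $\{w,v\}$ is safe, and we route the particle accordingly.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\subsection{Schedules of small depth}
\begin{proof}[Proof of (i)]
By (A3), we may assume that $\bM$ has $R$ matchings. Let $z=2+2R/\log n$, and let $k$ be the claimed bound, so that $z^k\le\sqrt n$. Fix a vertex $v^*$. We define demands backwards in time. Let $\rho_R$ be $k$ on $v^*$ and $0$ elsewhere. Put
\[
 \rho_t(u)=\max\{\rho_{t+1}(u),\ \rho_{t+1}(v)-1\}\qquad\text{if }\{u,v\}\in M_t,
\]
and put $\rho_t(u)=\rho_{t+1}(u)$ if $u$ is unmatched.

Start from $\Gamma_0=\rho_0$, whose discrepancy is at most $k\le\Delta$. Give each odd token to a vertex with the larger value of $\rho_{t+1}$. This maintains $\Gamma_t\ge\rho_t$. Indeed, if a matched pair has demands $x\ge y$ at time $t+1$, then it holds at least $x+\max\{y,x-1\}$ tokens, so its outputs are at least $x$ and $y$. Hence $\Gamma_R(v^*)\ge k$.

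A vertex with $\rho_0=k-i>0$ is reached from $v^*$, backwards in time, by crossing $i$ matched pairs. It is determined by the steps at which the crossings occur. So the number of tokens is at most
\[
 \sum_{i<k}(k-i)\binom Ri\le\sum_{i}z^{k-i}\binom Ri\le z^ke^{R/z}<n .
\]
Some vertex therefore ends with no token.
\end{proof}

\subsection{Schedules that keep mixing}
Let $0=t_0<t_1<\cdots<t_N=T$ be the boundaries of the concatenated schedules in (ii). The \emph{blocks} of step $t$ are the pairs of $M_t$ and the unmatched singletons. A \emph{flow} is a sequence $S=(S_0,\ldots,S_T)$ of subsets of $V$ such that $|S_{t+1}\cap B|=|S_t\cap B|$ for every block $B$ of step $t$. Its \emph{size} is $|S_0|$, and a flow of size $m$ is a union of $m$ trajectories. A flow \emph{touches} a balancer $(e,t)$ if $S_t\cap e\ne\emptyset$, and \emph{fills} it if $e\subseteq S_t$.

\begin{lemma}\label{lem:flow}
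For every flow $S$ of size $m\ge1$, there is a flow of size at most $80Rm$ that fills every balancer touched by $S$.
\end{lemma}
\begin{proof}
Let $a=4Rm$. We may assume $20a<n$, since otherwise the flow $(V,\ldots,V)$ works.

Form a digraph whose nodes are the blocks of all steps, a source and a sink. For $v\in V$ and $0\le t\le T$, an arc $(v,t)$ leads from the block of $v$ at step $t-1$ (the source if $t=0$) to its block at step $t$ (the sink if $t=T$). These arcs have capacity $1$. \emph{Mark} the two arcs entering each balancer touched by $S$, and give them lower bound $1$. Add an arc of capacity $20a$ from the sink to the source. All unmarked arcs have lower bound $0$. An integral circulation gives the desired flow, so we check the condition of Lemma~\ref{lem:hoffman} for each node set $X$.

Putting $1$ on every arc $(v,t)$ and $n$ on the added arc conserves flow at every node. This shows that the condition holds unless the added arc leaves $X$. So suppose that $X$ contains the sink but not the source. Let $X_t\subseteq V$ be the union of the blocks of step $t$ that belong to $X$, with $X_{-1}=\emptyset$ and $X_T=V$. The arc $(v,t)$ enters $X$ if $v\in X_t\setminus X_{t-1}$, and leaves $X$ if $v\in X_{t-1}\setminus X_t$.

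Put $t_{-1}=-1$. For $0\le i\le N$, consider the arcs $(v,t)$ with $t_{i-1}<t\le t_i$. Let $b_i$ be the number of them that leave $X$. Let $g_i$ be the number of marked ones that enter $X$, minus $b_i$. We must show that $\sum_ig_i\le20a$. With $y=|X_{t_{i-1}}|$ and $y'=|X_{t_i}|$, we have
\begin{equation}\label{eq:gain}
 g_i\le y'-y,\qquad g_i\le a-b_i,\qquad b_i\ge\frac{y(n-y')}{2n}.
\end{equation}
The first inequality holds because entering arcs outnumber leaving arcs by exactly $y'-y$. The second holds because at most $2m(R+1)\le a$ of these arcs are marked.

The third inequality is trivial for $i=0$. For $i\ge1$, start the divisible process at time $t_{i-1}$ from the indicator of $X_{t_{i-1}}$. All loads stay in $[0,1]$, and step $t$ preserves the total load on $X_t$. Hence the load outside $X_{t_i}$ at time $t_i$ is at most $b_i$. Since the $i$-th schedule mixes, every vertex then has load at least $y/(2n)$. This proves \eqref{eq:gain}.

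Let $\psi$ be the continuous function on $[0,n]$ with $\psi(0)=0$, slope $1$ on $[0,9a]$ and $[n-9a,n]$, and slope $2a/n$ in between. We claim that $g_i\le\psi(y')-\psi(y)$. If $y'\le y$, or if $[y,y']$ lies in one of the two end intervals, this follows from $g_i\le y'-y$. Otherwise $y<y'$, $y'>9a$ and $y<n-9a$, and there are two cases.
\begin{itemize}
\item If $y\le8a$, or $y'\ge n-8a$, or $y'-y\ge n/2$, then $\psi(y')-\psi(y)\ge a\ge g_i$.
\item If not, then both $y$ and $n-y'$ exceed $8a$, and one of them exceeds $n/4$. By \eqref{eq:gain}, $b_i>a$ and $g_i<0$.
\end{itemize}
Summing the claim over $i$ gives $\sum_ig_i\le\psi(n)\le20a$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $k=\min\{\Delta,\lceil\log n/\log(81R)\rceil\}$. Let $S^1$ be the flow of size one that stays on a vertex $v^*$. For $j<k$, obtain $S^{j+1}$ from $S^j$ by Lemma~\ref{lem:flow}. Define $\Gamma_t(v)=|\{j\le k: v\in S^j_t\}|$.

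If $S^j$ touches a balancer, then all of $S^{j+1},\ldots,S^k$ fill it. So at each balancer, at most one of the flows contains exactly one of the two vertices, and the outputs differ by at most one. Thus $(\Gamma_t)$ is an execution, and $\disc(\Gamma_0)\le k\le\Delta$.

Since $\bM$ mixes, $v^*$ is matched at least once. Its last balancer is filled by $S^2,\ldots,S^k$, so $\Gamma_T(v^*)=k$. The number of tokens is at most $\sum_{j=0}^{k-1}(80R)^j\le(81R)^{k-1}<n$, so some vertex has load $0$.
\end{proof}

\section{Two Lemmas for Theorem \ref{thm:spread}}
Fix a $(\kappa,\Lambda)$-spread sequence with $n\ge4$. For $\ell\ge1$, an \emph{$\ell$-window} consists of $w=\lceil\ell/\kappa\rceil$ consecutive matchings, not including $M_0$. Note that $\ell\le\kappa w\le2\ell$. We call the window \emph{good} if it mixes and each of its trajectories has length between $\ell/12$ and $11\Lambda\ell$.

\begin{lemma}\label{lem:good}
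An $\ell$-window is good with probability at least $1-3n^7e^{-\ell/8}$.
\end{lemma}
\begin{proof}
Consider a divisible process whose loads sum to zero. By \eqref{eq:S1},
\[
 \E\bigl[\|\xi_{t+1}\|_2^2\mid\cF_t\bigr]\le\|\xi_t\|_2^2-\frac{\kappa}{2n}\sum_{\{u,v\}}(\xi_t(u)-\xi_t(v))^2=\Bigl(1-\frac\kappa2\Bigr)\|\xi_t\|_2^2 .
\]
Hence the matrix $P$ of the window satisfies $\E\sum_{u,v}(P_{uv}-1/n)^2\le ne^{-\ell/2}$. By Markov's inequality, the window fails to mix with probability at most $n^7e^{-\ell/2}$.

Let $Z(\lambda)$ be the sum of $\lambda^{\text{length}}$ over all trajectories of the window. When we add a step, the contribution of a trajectory is multiplied by $2\lambda$ if its last vertex is matched, and is unchanged otherwise. Given the history, each vertex is matched with probability between $\kappa/2$ and $\Lambda\kappa$. Therefore
\[
 \E Z(2)\le n(1+3\Lambda\kappa)^w\le ne^{6\Lambda\ell},\qquad \E Z(1/4)\le n(1-\kappa/4)^w\le ne^{-\ell/4}.
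\]
So a trajectory longer than $11\Lambda\ell$ exists with probability at most $ne^{6\Lambda\ell}2^{-11\Lambda\ell}\le ne^{-\ell}$. One shorter than $\ell/12$ exists with probability at most $ne^{-\ell/4}4^{\ell/12}\le ne^{-\ell/8}$.
\end{proof}

A set of balancers \emph{spans} a wire if it contains both of its ends. A schedule is \emph{$(m,\delta)$-sparse} if every set $X$ of at most $m$ balancers spans at most $(1+\delta)|X|$ wires.

\begin{lemma}\label{lem:sparse}
Let $0<\delta\le1$ and $Q=(480\Lambda\ell)^{1/\delta}$. An $\ell$-window is $(n/(2Q),\delta)$-sparse with probability at least $1-8Q/(\delta^2n)$.
\end{lemma}
\begin{proof}
Let $X$ be a set of $x\le n/(2Q)$ balancers, of which $x_i$ have exactly $i$ incoming wires from $X$. Then $X$ spans $x_1+2x_2=x+x_2-x_0$ wires. So it violates sparsity only if $x_2-x_0\ge j$, where $j=\lfloor\delta x\rfloor+1$.

We encode $X$ so that it can be recovered forward in time. First, we list the $x_0$ balancers that have no incoming wire from $X$. Second, we write a word of $2x$ bits. For each balancer of $X$ in chronological order, with ties broken in a fixed way, two bits tell which of its vertices have their next balancer in $X$.

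The decoder keeps a set of \emph{open} vertices, initially empty. At step $t$, it selects the pairs of $M_t$ that are listed for this step or contain an open vertex. For each of them, it reads two bits and resets the open status of the two vertices accordingly. It stops when the word is used up. By induction on time, the decoder selects exactly $X$. On any sequence of matchings, at most $2x$ vertices are open at once. So before each step we can number the pairs of open vertices, in a fixed way, with numbers up to $2x^2$.

Third, we record the step and the number of each of the $x_2$ balancers of $X$ whose two vertices are both open.

Fix a code consisting of these three parts. The pairs that its first and third parts prescribe for step $t$ are determined by $\cF_t$, and there are at most $x\le n/4$ of them. For the code to describe a set $X$, they must be distinct and all belong to $M_t$. By \eqref{eq:S2}, applied step by step, this has probability at most $(\Lambda\kappa/n)^{x_0+x_2}$.

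Put $\tau=2\Lambda\ell\ge\Lambda\kappa w$. A violating set with given $x,x_0,x_2$ exists with probability at most
\[
 4^x\,\frac{(wn^2)^{x_0}}{x_0!}\,\frac{(2wx^2)^{x_2}}{x_2!}\Bigl(\frac{\Lambda\kappa}{n}\Bigr)^{x_0+x_2}
 \le4^xe^{2x}\Bigl(\frac{\tau n}{x}\Bigr)^{x_0}\Bigl(\frac{2\tau x}{n}\Bigr)^{x_2}
 \le(8e^2\tau)^x\Bigl(\frac xn\Bigr)^{j},
\]
where we used $x^i/i!\le e^x$. There are at most $4^x$ choices of $(x_0,x_2)$, and $x<j/\delta$. So a violating set of size $x$ exists with probability at most
\[
 (240\tau)^x(x/n)^j\le(Qx/n)^j\le\frac{Qj}{\delta n}\,2^{1-j}.
\]
At most $2/\delta$ values of $x$ share the same $j$, and $\sum_{j\ge1}j2^{1-j}=4$. The lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:spread}}
\subsection{Proof strategy}
Goodness and sparsity are properties of the matchings alone. Once they hold, the argument is deterministic, so it covers all executions at once. Phase I reduces the discrepancy to $\Order(\log n)$ and leaves few vertices far above the average. Phase II uses sparsity to lower the maximum load. The minimum load is handled by (A2).

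\subsection{Phase I}
\begin{lemma}[Phase I]\label{lem:phaseI}
Suppose that $n\ge4$, and that a schedule mixes and has depth at most $R$. Every execution with initial discrepancy $D$ satisfies, for all $a>0$,
\begin{equation}\label{eq:tail}
 \bigl|\{v:\Gamma_T(v)\ge\mu+D/n^2+a\}\bigr|\le ne^{-2a^2/R}.
\end{equation}
Moreover, $\disc(\Gamma_T)\le\max\{D/n,\ 4\sqrt{R\log n}\}$.
\end{lemma}
\begin{proof}
By (A3), we may assume $T\le R$. Start the divisible process from $\xi_0=\Gamma_0$, and put $y_t=\Gamma_t-\xi_t$. A balancer replaces the two values of $y_t$ by $\bar y+\eta$ and $\bar y-\eta$, where $\bar y$ is their average and $|\eta|\le1/2$. By convexity and $\cosh(\lambda/2)\le e^{\lambda^2/8}$, each step multiplies $\sum_ve^{\lambda y_t(v)}$ by at most $e^{\lambda^2/8}$. Taking $\lambda=4a/R$, we see that at most $ne^{-2a^2/R}$ vertices have $y_T(v)\ge a$. Since the schedule mixes,
\[
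 |\xi_T(v)-\mu|=\Bigl|\sum_u(P_{vu}-1/n)(\Gamma_0(u)-\mu)\Bigr|\le D/n^2 .
\]
This proves \eqref{eq:tail}. For $a=\sqrt{R\log n}$, the set in \eqref{eq:tail} is empty. Together with (A2), this gives $\disc(\Gamma_T)\le2D/n^2+2\sqrt{R\log n}$, which implies the last claim.
\end{proof}

\subsection{Phase II}
\begin{lemma}[Phase II]\label{lem:phaseII}
Let $\beta\ge8$, $m\ge1$, $K\ge1$ and $L=1+9K\beta\log\beta$. Suppose that a schedule is $(m,1/(8\beta))$-sparse and that all its trajectories have length at least $L$. Let $h$ be an integer. Consider an execution in which $\max_v\Gamma_0(v)\le h+K$, and at most $m$ balancers have an output larger than $h$. Then
\[
 \max_v\Gamma_T(v)\le h+3+\frac{\log m}{\log\beta}.
\]
\end{lemma}
\begin{proof}
Subtracting $h$ from all loads, we may assume $h=0$. For a balancer $s$, let $H(s)$ be its larger output; by (A1), $H(s)\le K$. Define $\sigma(s)=1$ if $s$ has fewer than two incoming wires. Otherwise define $\sigma(s)=1+\min\{\sigma(s_1),\sigma(s_2)\}$, where $s_1,s_2$ are the tails of these wires. By induction, some trajectory passes $s$ as its $\sigma(s)$-th balancer. Put
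\[
 \gamma=1+\frac1{8\beta},\qquad g(s)=\beta^{H(s)}\gamma^{-\max\{L-\sigma(s),\,0\}},\qquad X=\{s:H(s)\ge1\},\qquad W=\sum_{s\in X}g(s).
\]
We will show that $W\le\beta^3m$. This suffices for the following reason. Let $v$ have a positive final load, and let $s$ be its last balancer, which exists since $L\ge1$. Then $H(s)\ge\Gamma_T(v)$. Also $\sigma(s)\ge L$, because a trajectory may stay on $v$ after passing $s$. Hence $\beta^{\Gamma_T(v)}\le g(s)\le W$.

Let $Y$ be the sum of $\min\{g(s'),g(s)\}$ over all wires $(s',s)$ spanned by $X$. Since $|X|\le m$, sparsity applies to each set $\{s\in X:g(s)>\lambda\}$. Integrating over $\lambda>0$ gives
\begin{equation}\label{eq:Yup}
 Y\le\gamma W .
\end{equation}

Next we bound $Y$ from below. Call $s\in X$ \emph{inner} if $H(s)\ge2$ and $\sigma(s)\ge2$. Since $\log\gamma\ge1/(9\beta)$, we have $\gamma^{L-1}\ge\beta^K$. So every other $s\in X$ has $g(s)\le\beta$, and the inner balancers have total weight at least $W-\beta m$.

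Let $s$ be inner, with inputs $x_1\ge x_2$ arriving on wires from $s_1$ and $s_2$. Then $x_1+x_2\ge2H(s)-1$, $H(s_i)\ge x_i$ and $\sigma(s_i)\ge\sigma(s)-1$. In particular $x_1\ge H(s)$. So $s_1\in X$, and the first wire contributes at least $g(s)/\gamma$ to $Y$. There are two cases.
\begin{itemize}
\item If $x_1=H(s)$, then $x_2\ge H(s)-1\ge1$. So $s_2\in X$, and the second wire contributes at least $g(s)/(\beta\gamma)$ to $Y$.
\item If $x_1>H(s)$, then $g(s)\le\gamma g(s_1)/\beta$. Each balancer has at most two outgoing wires, so the balancers $s$ in this case have total weight at most $2\gamma W/\beta$.
\end{itemize}
Consequently,
\[
 \gamma Y\ge(W-\beta m)+\frac1\beta\Bigl(W-\beta m-\frac{2\gamma}{\beta}W\Bigr)
 =\Bigl(1+\frac1\beta-\frac{2\gamma}{\beta^2}\Bigr)W-(\beta+1)m .
\]
For $\beta\ge8$, both $\gamma^2-1$ and $2\gamma/\beta^2$ are at most $3/(8\beta)$. Comparing with \eqref{eq:Yup}, we get $W/(4\beta)\le(\beta+1)m$. Hence $W\le\beta^3m$.
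\end{proof}

\subsection{Final step of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:spread}]
(i) Implicit constants may depend on $\Lambda$. Set
\begin{gather*}
 \ell_0=80\log n,\qquad R_0=11\Lambda\ell_0,\qquad K=4\sqrt{R_0\log n},\qquad L=1+9K\beta\log\beta,\\
 \ell_1=12L,\qquad R_1=11\Lambda\ell_1,\qquad Q=(480\Lambda\ell_1)^{8\beta},\qquad m=n/(2Q).
\end{gather*}
Then $K=\Order(\log n)$, $\ell_0\le\ell_1=\Order(\beta^2\log n)$ and $\log Q=\Order(\sqrt{\log n}\,\log\log n)$. In particular $m\ge1$.

Let $j=\lceil\log\Delta/\log n\rceil$. After $M_0$, take $2j+1$ consecutive $\ell_0$-windows, followed by one $\ell_1$-window. For large $c$, they fit into the first $T$ steps. We require three events:
\begin{itemize}
\item at least $j$ of the first $2j$ windows are good;
\item the last $\ell_0$-window is good;
\item the $\ell_1$-window is good and $(m,1/(8\beta))$-sparse.
\end{itemize}
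By Lemmas~\ref{lem:good} and~\ref{lem:sparse}, with Markov's inequality for the first event, the probability that any of them fails is at most $12n^{-3}+512\beta^2Q/n\le n^{-1/2}$.

Assume all three events, and take any execution with initial discrepancy at most $\Delta$. By Lemma~\ref{lem:phaseI} and (A1), the discrepancy is at most $K$ after the first $2j$ windows. Put
\[
 a=\sqrt{\tfrac12R_0\log(2QKR_1)}=o\Bigl(\frac{\log n}{\log\log n}\Bigr),\qquad h=\lceil\mu+1+a\rceil .
\]
By \eqref{eq:tail}, at most $m/(KR_1)$ vertices have load at least $h$ after the next window. Each of them has load at most $h+K$. So at the start of the $\ell_1$-window,
\[
 \sum_v\max\{\Gamma(v)-h,\,0\}\le m/R_1 .
\]
Regroup this window into at most $R_1$ matchings by (A3). By (A1), the inequality holds after each of them. Hence at most $m$ balancers of the window have an output larger than $h$.

Lemma~\ref{lem:phaseII} now bounds the maximum load by $\mu+a+5+\log n/\log\beta$. By (A2), the symmetric bound holds for the minimum load. Thus $D_T\le2\log n/\log\beta+2a+10\le3\log n/\log\beta$ for large $n$.

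(ii) Cover $M_1,\ldots,M_{T-1}$ by one $\ell$-window with $\ell=\kappa T+80\log n$. It is good with probability at least $1-3n^{-3}$. In that case $M_0,\ldots,M_{T-1}$ has depth at most $11\Lambda\ell+1$, and Theorem~\ref{thm:lower}(i) gives the first term of the maximum.

Next, cover the same matchings by at most $T$ consecutive $\ell$-windows with $\ell=80\log(nT)$, using at least one window. They are all good with probability at least $1-3n^{-3}$. Attach $M_0$ to the first window, and apply Theorem~\ref{thm:lower}(ii) with $R=\lceil11\Lambda\ell\rceil+1$. By (A1), the resulting bound also holds at time $T$. This gives the second term.
\end{proof}

\section{Implications of Theorem \ref{thm:spread}}\label{sec:impl}
\subsection{Random matching algorithms}
We consider algorithms that choose $M_t\subseteq E(G_t)$ without looking at the loads. Let $\cF_t$ consist of the graphs and matchings before step $t$, and let $\deg$ denote the degree in $G_t$. We use two conditions with a parameter $0<F\le1$. For every edge $\{u,v\}$ and every matching $A$ of $G_t$, we require
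\begin{align}
 \Pr[\{u,v\}\in M_t\mid G_t,\cF_t]&\ge\frac{F}{\max\{\deg(u),\deg(v)\}},\label{eq:fair}\\
 \Pr[A\subseteq M_t\mid G_t,\cF_t]&\le\prod_{\{u,v\}\in A}2F\Bigl(\frac1{\deg(u)}+\frac1{\deg(v)}\Bigr).\label{eq:upper}
\end{align}
Condition \eqref{eq:fair} is the $F$-fair condition of \cite{SK22}. It holds for the following three algorithms with the stated values of $F$; see \cite[Section 5]{SK22}. We check \eqref{eq:upper} for each.

\paragraph{Simple load-balancing ($F=1/n$).} One uniformly random vertex is matched with a uniformly random neighbor, if it has one. An edge $\{u,v\}$ is chosen with probability $F(1/\deg(u)+1/\deg(v))$, and two edges are never chosen together.

\paragraph{LR algorithm~\cite{GM96} ($F=1/8$).} Each direction of each edge $\{u,v\}$ is proposed independently with probability $1/(8\max\{\deg(u),\deg(v)\})$, and conflicting proposals are then removed. Every edge of $A$ must be proposed in some direction, which gives \eqref{eq:upper}.

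\paragraph{Distributed synchronous algorithm~\cite{BGPS06} ($F=1/4$).} We use the localized version in \cite{SK22}. Each vertex independently becomes active with probability $1/2$ and picks a uniformly random neighbor. A subset of these picks forms the matching. An edge $\{u,v\}$ is picked with probability at most $\frac12(1/\deg(u)+1/\deg(v))$, and these events are independent for disjoint edges.

\subsection{Edge-Markovian graphs}
\begin{lemma}\label{lem:EM}
Let $p\in(0,1]$ and $q\in[0,1)$ satisfy $\max\{p,1-q\}\ge\theta/n$, where $\theta>0$. Under \eqref{eq:fair} and \eqref{eq:upper}, the matchings are $(\kappa,\Lambda)$-spread with
\[
 \kappa=\frac{F}{r(2+1/\theta)},\qquad \Lambda=8r^2(2+1/\theta).
\]
\end{lemma}
\begin{proof}
Let $p_-$ and $p_+$ be the smaller and the larger of $p$ and $1-q$. Condition on $\cF_t$, where $t\ge1$. Then the edges of $G_t$ are independent, each with probability $p_-$ or $p_+$.

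The bound \eqref{eq:S1} is a version of \cite[Lemma 3.1]{SK22}. Given that $\{u,v\}$ is an edge, $\max\{\deg(u),\deg(v)\}$ has mean at most $1+2np_+\le(2+1/\theta)np_+$. By \eqref{eq:fair} and Jensen's inequality, the pair is matched with probability at least $p_-F/((2+1/\theta)np_+)=\kappa/n$.

For \eqref{eq:S2}, let $Z$ be the set of vertices not covered by $A$, so $|Z|\ge n/2$. For a vertex $u$ covered by $A$, let $N_u$ be its number of neighbors in $Z$. The variables $N_u$ and the indicators of the edges of $A$ are mutually independent. Each $N_u$ stochastically dominates a binomial variable with parameters $|Z|$ and $p_-$. By Lemma~\ref{lem:binomial}, $\E[1/(1+N_u)]\le2/(np_-)$. If $A\subseteq E(G_t)$, then $\deg(u)\ge1+N_u$. So \eqref{eq:upper} yields
\[
 \Pr[A\subseteq M_t\mid\cF_t]\le\Bigl(p_+\cdot2F\cdot\frac{4}{np_-}\Bigr)^{|A|}=\Bigl(\frac{\Lambda\kappa}{n}\Bigr)^{|A|}.\qedhere
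\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EM}]
By Lemma~\ref{lem:EM}, the matchings are spread with $\kappa=\Theta(1)$ and $\Lambda=\Order(1)$. Let $\beta=\min\{T/\log n,\log n\}^{1/4}$. Since $\log\Delta=\Order(\log n)$, the hypotheses of Theorem~\ref{thm:spread}(i) hold when $C$ is large. This gives the upper bound. The lower bound is Theorem~\ref{thm:spread}(ii): use its first term if $T\le\log^2n$, and its second term otherwise.

For $T=\lfloor e^{\sqrt n/(2c)}/n\rfloor$, the second term is larger than $2$. So $D_T\ge3$ w.h.p.

Finally, let $p,q\in(0,1)$. Given any history, the next graph consists of one prescribed edge, and this edge is matched, with probability at least $F\min\{p,q,1-p,1-q\}^{\binom n2}>0$. So the schedule of Theorem~\ref{thm:design} with $d=1$ almost surely occurs as a run of consecutive matchings. From then on, $D_T=2$.
\end{proof}

For simple load-balancing we have $\kappa=\Theta(1/n)$. The same proof then gives Theorem~\ref{thm:EM} with $T/n$ in place of $T$ in the range and in the bound.

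\section{Concluding Remark}
A fixed sequence of matchings can guarantee discrepancy $2$ against all rounding decisions, and this is optimal. Within polylogarithmic time, and for $\Delta\ge\log n$, no sequence can guarantee $o(\log n/\log\log n)$. Edge-Markovian graphs reach this limit under the hypotheses of Theorem~\ref{thm:EM}.

We have not determined the length needed for constant worst-case discrepancy. Theorem~\ref{thm:design} achieves it with length $\exp(\Order(n^\varepsilon))\log\Delta$ for any fixed $\varepsilon>0$, whereas Theorem~\ref{thm:lower}(i) only forces length $n^{\Omega(1)}$. At polynomial length, Theorem~\ref{thm:design} gives discrepancy $\Order(\log n/\log\log n)$, and we conjecture that this is optimal. By Theorem~\ref{thm:lower}(ii), a better schedule would have to contain long stretches that do not mix. Another open case is that of edge-Markovian graphs with unbounded $r$, for which Lemma~\ref{lem:EM} does not give a constant $\Lambda$.

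\begin{thebibliography}{99}
\bibitem{AHS94} J. Aspnes, M. Herlihy and N. Shavit. Counting networks. \emph{J. ACM}, 41(5), 1994.
\bibitem{BEF25} P. Berenbrink, R. Els\"asser, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.
\bibitem{BFKK19} P. Berenbrink, T. Friedetzky, D. Kaaser and P. Kling. Tight \& simple load balancing. In \emph{IPDPS}, 2019.
\bibitem{BGPS06} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52(6), 2006.
\bibitem{CMMPS10} A. Clementi, C. Macci, A. Monti, F. Pasquale and R. Silvestri. Flooding time of edge-Markovian evolving graphs. \emph{SIAM J. Discrete Math.}, 24(4), 2010.
\bibitem{FSV11} T. Friedrich, T. Sauerwald and D. Vilenchik. Smoothed analysis of balancing networks. In \emph{ICALP}, 2009. Full version: arXiv:1006.1443.
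\bibitem{GLM99} B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan and D. Zuckerman. Tight analyses of two local load balancing algorithms. \emph{SIAM J. Comput.}, 29(1), 1999.
\bibitem{GM96} B. Ghosh and S. Muthukrishnan. Dynamic load balancing by random matchings. \emph{J. Comput. Syst. Sci.}, 53(3), 1996.
\bibitem{GMPS21} S. Gilbert, U. Meir, A. Paz and G. Schwartzman. On the complexity of load balancing in dynamic networks. In \emph{SPAA}, 2021.
\bibitem{HT06} M. Herlihy and S. Tirthapura. Self-stabilizing smoothing and balancing networks. \emph{Distributed Computing}, 18(5), 2006.
\bibitem{KP92} M. Klugerman and C. G. Plaxton. Small-depth counting networks. In \emph{STOC}, 1992.
\bibitem{MS10} M. Mavronicolas and T. Sauerwald. The impact of randomization in smoothing networks. \emph{Distributed Computing}, 22(5--6), 2010.
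\bibitem{NOOT09} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Trans. Automat. Control}, 54(11), 2009.
\bibitem{RSW98} Y. Rabani, A. Sinclair and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In \emph{FOCS}, 1998.
\bibitem{SS12} T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{FOCS}, 2012.
\bibitem{Sch03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SK22} T. Shiraga and S. Kijima. An analysis of load-balancing algorithms on edge-Markovian evolving graphs. arXiv:2208.12130, 2022.
\end{thebibliography}

\appendix
\section{Tools}
\begin{lemma}[Hoffman's circulation theorem; Theorem 11.2 in \cite{Sch03}]\label{lem:hoffman}
Let each arc of a finite digraph have an integer lower bound and an integer capacity that is at least the lower bound. An integral circulation within these bounds exists if and only if, for every node set $X$, the total lower bound of the arcs entering $X$ is at most the total capacity of the arcs leaving $X$.
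\end{lemma}

\begin{lemma}\label{lem:binomial}
If $N$ is binomial with parameters $k$ and $x>0$, then
\[
 \E\Bigl[\frac1{1+N}\Bigr]=\int_0^1(1-x+xz)^k\,dz\le\frac1{(k+1)x}.
\]
\end{lemma}

\end{document}
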